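# A Short Proof of the Boundedness of Q-Learning Iterates for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Bertsekas proved that the iterates of totally asynchronous Q-learning are bounded with probability one in any finite stochastic shortest path problem that has a proper policy and in which improper policies have infinite cost. We give a short proof of this theorem under the same hypotheses. A single induction shows that a strict subsolution of the Bellman equation, shifted by a path-dependent constant, bounds the iterates from below, and that a strict supersolution likewise bounds them from above. Both vectors are obtained by adding a constant to the one-stage costs. The only outside theorem needed is the convergence of $L^2$-bounded martingales. The same two kinds of vectors also give a brief proof of convergence.

## 1 Introduction

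In a stochastic shortest path (SSP) problem, a controller steers a Markov chain to a cost-free absorbing state and seeks to minimize the expected total cost, without discounting. We take the sets of states and controls to be finite, and we allow costs of either sign. A policy is *proper* if it leads to absorption with probability one (w.p.1) from every state, and is *improper* if it does not. Write $\Pi_{\rm SD}$ for the finite set of stationary deterministic policies. The standard model condition is due to Bertsekas and Tsitsiklis [BT91].

**Assumption 1.1.**

(i) *Some policy in $\Pi_{\rm SD}$ is proper.*

(ii) *Each improper policy in $\Pi_{\rm SD}$ has total cost $+\infty$ from some initial state.*

The Q-learning algorithm of Watkins [Wat89] estimates the optimal costs $Q^*$ of state-control pairs from sampled transitions. Tsitsiklis [Tsi94] showed that under Assumption 1.1 its iterates $Q_t$ converge to $Q^*$, even with totally asynchronous updates, provided they are bounded w.p.1. Yu and Bertsekas [YB13, Theorem 3.1] proved that they always are.

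The difficult half of their theorem is the lower bound. They construct an auxiliary sequence and represent each of its terms as the cost of a randomized policy in a time-inhomogeneous SSP problem. They then bound these costs through an SSP problem with compact control sets and a perturbation analysis of invariant distributions. The later treatments known to us adapt this proof, namely Yu [Yu14] for SSP games and Yu and Heidt [YH26] for iterations with a diminishing bias.

This paper gives a proof that needs none of these constructions. Let $F$ be the Bellman operator, and suppose that a fixed vector $B$ satisfies $FB>B$ in every component. If we run the algorithm with the successor Q-factors frozen at $B$, we get a plain running average, which tends to $FB$ and so eventually stays above $B$. From then on, by induction, $Q_t$ cannot fall more than a constant below this average. To find $B$, we lower all one-stage costs slightly and minimize over the proper policies. Raising the costs gives the upper bound in the same way.

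Several ingredients have precedents.

- The closest in technique is the envelope argument of Peng [Pen26, Section 4]. It confines Q-learning by fixed points of perturbed Bellman operators, using frozen targets and induction. It concerns discounted problems with bounded rewards, a constant stepsize and no delays, and obtains the envelopes by contraction.
- Comparison with an iteration frozen at the fixed point of a contraction appears in Szepesvári and Littman [SL99].
- For $B=0$, our induction is essentially the short argument that [YB13, Prop. 3.2] gives for a special case with nonnegative expected costs. Passing to a general $B$ is a form of potential-based shaping [NHR99, Wie03]; see Remark 3.1.

Our contribution is the observation that Assumption 1.1 supplies strict envelopes even though $F$ need not be a contraction, and that these, shifted by a path-dependent constant, suffice for the whole theorem.

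Section 2 describes the model and the algorithm. Sections 3.1–3.3 prove boundedness, and Section 3.4 derives convergence. Section 4 computes the vector $B$ in an example.

## 2 Preliminaries

### 2.1 Notation and Definitions

The states are $0,1,\dots,n$, where $0$ is absorbing and cost-free, and we put $S=\{1,\dots,n\}$. State $i$ has a finite nonempty control set $U(i)$, with $U(0)=\{0\}$. Control $u$ at state $i$ has expected cost $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. The total cost of a policy $\mu$ from $i$ is $\liminf_{k\to\infty}J^\mu_k(i)$, where $J_k^\mu(i)$ is its expected cost over the first $k$ stages.

Let $R=\{(i,u)\mid i\in S,\ u\in U(i)\}$. We often abbreviate a pair in $R$ by $x$. Vectors of Q-factors are elements of $\Re^R$, and for any such vector $Q$ the symbol $Q(0,0)$ means $0$. Inequalities, minima and limits of vectors are taken componentwise on $R$. We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the sup-norm.

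Define the Bellman operator $F$ and, for $\mu\in\Pi_{\rm SD}$, the substochastic matrix $P_\mu$ by

$$
(FQ)(i,u)=g(i,u)+\sum_{j\in S}p_{ij}(u)\min_{v\in U(j)}Q(j,v),\qquad
(P_\mu Q)(i,u)=\sum_{j\in S}p_{ij}(u)\,Q(j,\mu(j)).
$$

Three facts follow directly from the definitions.

**(F1)** $FQ\le g+P_\mu Q$ for all $\mu$ and $Q$. For each $Q$, equality holds for some $\mu$: let $\mu(j)$ minimize $Q(j,\cdot)$.

**(F2)** $J_k^\mu(i)$ is the $(i,\mu(i))$ component of $\sum_{m=0}^{k-1}P_\mu^m g$.

**(F3)** If $\mu$ is proper, then $(I-P_\mu)^{-1}=\sum_{m\ge0}P_\mu^m$ exists and has nonnegative entries. Indeed, $(P_\mu^k\mathbf 1)(i,u)$ is the probability of surviving $k$ transitions when one applies $u$ at $i$ and then follows $\mu$, so $P_\mu^k\to0$.

### 2.2 Q-Learning Algorithm

Starting from $Q_0\in\Re^R$, the algorithm computes, for $x\in R$ and $t\ge0$,

$$
Q_{t+1}(x)=\big(1-\gamma_t(x)\big)Q_t(x)+\gamma_t(x)\Big(g(x)+\omega_t(x)+\min_{v\in U(s)}Q_{\tau_t^{sv}(x)}(s,v)\Big),\qquad s=j_t^x. \tag{2.1}
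$$

Here $j_t^x$ is a sampled successor state and $g(x)+\omega_t(x)$ is the sampled cost. The stepsize $\gamma_t(x)$ is nonnegative, and it is zero when $x$ is not updated. The integers $\tau_t^{jv}(x)\in\{0,\dots,t\}$ specify which past values the update reads. All these variables are defined on a probability space with a filtration $\{\mathcal F_t\}$.

**Assumption 2.1.** *The vector $Q_0$ is $\mathcal F_0$-measurable. For all $x=(i,u)\in R$ and $t\ge0$, the variables $\gamma_t(x)$ and $\tau_t^{jv}(x)$, $(j,v)\in R$, are $\mathcal F_t$-measurable, while $j_t^x$ and $\omega_t(x)$ are $\mathcal F_{t+1}$-measurable. Moreover, for some deterministic constant $C$, w.p.1,*

$$
\mathbf P(j_t^x=j\mid\mathcal F_t)=p_{ij}(u)\ \ \text{for all } j,\qquad
\mathrm E[\omega_t(x)\mid\mathcal F_t]=0,\qquad
\mathrm E[\omega_t(x)^2\mid\mathcal F_t]\le C, \tag{2.2}
$$

$$
\sum_{t\ge0}\gamma_t(x)=\infty,\qquad \sum_{t\ge0}\gamma_t(x)^2<\infty. \tag{2.3}
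$$

This is Assumption 2.2 of [YB13]. Stepsizes may exceed $1$, the sampled cost and successor may be dependent, and the delayed times need not tend to infinity.

### 2.3 An Earlier Result on Averaging

All the probability theory that we need is in the following classical scalar lemma (cf. [Tsi94, Lemma 1] and [BT96, Prop. 4.1 and Example 4.3]). We include a standard proof, because the stepsizes here need not be bounded or integrable.

**Lemma 2.1.** *Let $\gamma_t\ge0$ be $\mathcal F_t$-measurable, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$ w.p.1. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $\mathrm E[\xi_t\mid\mathcal F_t]=0$ and $\mathrm E[\xi_t^2\mid\mathcal F_t]\le C'$ for a constant $C'$. If $w_0=0$ and $w_{t+1}=(1-\gamma_t)w_t+\gamma_t\xi_t$, then $w_t\to0$ w.p.1.*

*Proof.* For a positive integer $m$, let $\chi_t^m$ be the indicator of the event $\{\sum_{k\le t}\gamma_k^2\le m\}\in\mathcal F_t$. The partial sums of $\sum_t\chi_t^m\gamma_t\xi_t$ form a martingale with second moments at most $C'm$, so they converge w.p.1. On almost every path there is an $m$ such that $\chi^m_t=1$ for all $t$. Hence, w.p.1, the tails $r_t=\sum_{k\ge t}\gamma_k\xi_k$ exist and tend to $0$.

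The sequence $z_t=w_t+r_t$ satisfies $z_{t+1}=(1-\gamma_t)z_t+\gamma_tr_t$. If $l$ is so large that $\gamma_k\le1$ for all $k\ge l$, then

$$
|z_t|\le |z_l|\prod_{k=l}^{t-1}(1-\gamma_k)+\sup_{k\ge l}|r_k|,\qquad t\ge l.
$$

The product tends to $0$ because $\sum_k\gamma_k=\infty$. Letting $t\to\infty$ and then $l\to\infty$ gives $z_t\to0$, and so $w_t\to0$. □

## 3 Main Results

Our aim is to prove the following theorem.

**Theorem 3.1** (Yu and Bertsekas [YB13])**.** *Let Assumptions 1.1 and 2.1 hold. Then, whatever the initial vector $Q_0$, the iterates (2.1) satisfy $\sup_t\|Q_t\|<\infty$ w.p.1.*

Section 3.1 reduces each of the two one-sided bounds to a deterministic inequality. Sections 3.2 and 3.3 solve these inequalities.

### 3.1 Comparison with a Fixed Vector

**Lemma 3.1.** *Let Assumption 2.1 hold, let $B\in\Re^R$ be deterministic, and let $\delta>0$.*

(a) *If $FB\ge B+\delta\mathbf 1$, then $\{Q_t\}$ is bounded below w.p.1.*

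(b) *If $FB\le B-\delta\mathbf 1$, then $\{Q_t\}$ is bounded above w.p.1.*

*Proof.* Using the same stepsizes and samples as in (2.1), define $W_0=FB$ and

$$
W_{t+1}(x)=\big(1-\gamma_t(x)\big)W_t(x)+\gamma_t(x)\Big(g(x)+\omega_t(x)+\min_{v\in U(s)}B(s,v)\Big),\qquad s=j_t^x. \tag{3.1}
$$

Write the expression in large parentheses as $(FB)(x)+\xi_t$. By (2.2), $\mathrm E[\xi_t\mid\mathcal F_t]=0$. Also $|\xi_t|\le|\omega_t(x)|+2\|B\|$, so $\mathrm E[\xi_t^2\mid\mathcal F_t]\le 2C+8\|B\|^2$. Lemma 2.1, applied to $W_t(x)-(FB)(x)$, shows that $W_t\to FB$ w.p.1.

Fix a sample path on which this limit and (2.3) hold. The rest of the argument is deterministic. The difference $D_t=Q_t-W_t$ satisfies

$$
D_{t+1}(x)=\big(1-\gamma_t(x)\big)D_t(x)+\gamma_t(x)\Delta_t(x), \tag{3.2}
$$

where

$$
\Delta_t(x)=\min_{v\in U(s)}Q_{\tau_t^{sv}(x)}(s,v)-\min_{v\in U(s)}B(s,v),\qquad s=j_t^x.
$$

(a) Since $W_t\to FB\ge B+\delta\mathbf 1$ and the stepsizes tend to $0$, there is a time $t_0$ such that $W_t\ge B$ and $\gamma_t(x)\le1$ for all $t\ge t_0$ and $x\in R$. Put

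$$
K=\max\Big\{\|D_{t_0}\|,\ \max_{\tau\le t_0}\|Q_\tau-B\|\Big\}.
$$

We claim that $D_t\ge-K\mathbf 1$ for all $t\ge t_0$. This is true at $t_0$. Suppose it is true at times $t_0,\dots,t$. Then

$$
Q_\tau\ge B-K\mathbf 1,\qquad 0\le\tau\le t. \tag{3.3}
$$

For $\tau\le t_0$ this follows from the choice of $K$, and for $t_0<\tau\le t$ it follows from $Q_\tau=W_\tau+D_\tau$.

If $s\in S$, then (3.3) gives $\Delta_t(x)\ge-K$, whatever the delayed times are. If $s=0$, then $\Delta_t(x)=0\ge -K$. Thus (3.2) expresses $D_{t+1}(x)$ as a convex combination of two numbers that are at least $-K$. This proves the claim, and with it (3.3) for every $t$.

(b) Choose $t_0$ so that $W_t\le B$ and $\gamma_t(x)\le 1$ for all $t\ge t_0$ and $x\in R$, and define $K$ as before. If $D_\tau\le K\mathbf 1$ for $t_0\le\tau\le t$, then $Q_\tau\le B+K\mathbf 1$ for all $\tau\le t$. Hence $\Delta_t(x)\le K$ for all $x$, and $D_{t+1}\le K\mathbf 1$. By induction, $Q_t\le B+K\mathbf 1$ for every $t$. □

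### 3.2 Boundedness from Above

Let Assumption 1.1(i) hold. For a real number $\epsilon$ of either sign and a proper $\mu\in\Pi_{\rm SD}$, define

$$
Q_\mu^\epsilon=(I-P_\mu)^{-1}(g+\epsilon\mathbf 1),\qquad
B^\epsilon=\min_{\mu\in\Pi_{\rm SD}\ \text{proper}}Q_\mu^\epsilon. \tag{3.4}
$$

Thus $Q^\epsilon_\mu$ is the vector of Q-factors of $\mu$ when $\epsilon$ is added to every cost before absorption. Each component of $B^\epsilon$ is the minimum of a finite nonempty family of affine functions of $\epsilon$, so $B^\epsilon$ is continuous in $\epsilon$.

**Lemma 3.2.** *Under Assumption 1.1(i), $FB^\epsilon+\epsilon\mathbf 1\le B^\epsilon$ for every real $\epsilon$.*

*Proof.* For each proper $\mu$, (F1) and $B^\epsilon\le Q^\epsilon_\mu$ give

$$
FB^\epsilon+\epsilon\mathbf 1\ \le\ g+\epsilon\mathbf 1+P_\mu B^\epsilon\ \le\ g+\epsilon\mathbf 1+P_\mu Q_\mu^\epsilon\ =\ Q_\mu^\epsilon.
$$

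Take the minimum over $\mu$. □

For any $\epsilon>0$, this is the hypothesis of Lemma 3.1(b), so $\{Q_t\}$ is bounded above w.p.1.

### 3.3 Boundedness from Below

For the lower bound we need equality in Lemma 3.2 for some negative $\epsilon$. This is the only step that uses Assumption 1.1(ii). The proof combines the pigeonhole argument familiar from Blackwell optimality [Bla62] with the telescoping test for properness from [BT91].

**Lemma 3.3.** *Under Assumption 1.1, there is an infinite set $E\subset\{-1,-\frac12,-\frac13,\dots\}$ such that $FB^\epsilon+\epsilon\mathbf 1=B^\epsilon$ for all $\epsilon\in E$.*

*Proof.* By (F1) and the finiteness of $\Pi_{\rm SD}$, a single policy $\nu\in\Pi_{\rm SD}$ satisfies $FB^\epsilon=g+P_\nu B^\epsilon$ for all $\epsilon$ in some infinite subset $E$ of $\{-1,-\frac12,-\frac13,\dots\}$. Lemma 3.2 then reads

$$
g+\epsilon\mathbf 1\le(I-P_\nu)B^\epsilon,\qquad\epsilon\in E. \tag{3.5}
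$$

Letting $\epsilon\to0$ in $E$ gives $g\le(I-P_\nu)B^0$. Therefore, for every $k$,

$$
\sum_{m=0}^{k-1}P_\nu^m g\ \le\ B^0-P_\nu^kB^0\ \le\ 2\|B^0\|\,\mathbf 1.
$$

By (F2), $\nu$ does not have cost $+\infty$ from any state, so it is proper by Assumption 1.1(ii).

By (F3) we may now multiply (3.5) by the nonnegative matrix $(I-P_\nu)^{-1}$, which gives $Q_\nu^\epsilon\le B^\epsilon$. The reverse inequality holds by (3.4). Hence, for $\epsilon\in E$, we have $B^\epsilon=Q_\nu^\epsilon$ and

$$
FB^\epsilon+\epsilon\mathbf 1=g+\epsilon\mathbf 1+P_\nu Q_\nu^\epsilon=Q_\nu^\epsilon=B^\epsilon. \qquad\square
$$

*Proof of Theorem 3.1.* By Lemma 3.2, Lemma 3.1(b) applies with $B=B^1$ and $\delta=1$. By Lemma 3.3, Lemma 3.1(a) applies with $B=B^\epsilon$ and $\delta=-\epsilon$, for any $\epsilon\in E$. □

**Remark 3.1.** Let $B$ be as in Lemma 3.1(a), and put $h(i)=\min_uB(i,u)$. Then

$$
g(i,u)+\sum_{j\in S}p_{ij}(u)h(j)-h(i)\ \ge\ \delta,\qquad (i,u)\in R.
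$$

The left side is the expected cost after shaping by the potential $h$, in the sense of [NHR99]. So every problem satisfying Assumption 1.1 has positive expected costs after a change of potential. This explains why the general case is hardly more difficult than the special case in [YB13, Prop. 3.2].

### 3.4 Convergence

The proof of Theorem 3.1 is complete, and convergence could now be quoted from [Tsi94]. The vectors $B^\epsilon$ also give a short version of the two-sided monotone argument used there. To identify the limit, we use the result of [BT91] that, under Assumption 1.1, the vector $Q^*$ of optimal Q-factors is the unique fixed point of $F$.

**Theorem 3.2** ([Tsi94], [YB13])**.** *Let Assumptions 1.1 and 2.1 hold, and suppose that w.p.1, $\tau_t^{jv}(x)\to\infty$ for all $x,(j,v)\in R$. Then $Q_t\to Q^*$ w.p.1.*

*Proof.* Let $B$ and $\delta$ be as in Lemma 3.1(a), and let $W_t$, $D_t$, $\Delta_t$ be as in its proof. Fix a path on which $\{Q_t\}$ is bounded, $W_t\to FB$, (2.3) holds, and the delayed times tend to infinity. Let $L$ be the least nonnegative number with $\liminf_tQ_t\ge B-L\mathbf 1$.

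Take $\eta>0$. Since the delayed times tend to infinity, $\Delta_t(x)\ge-L-\eta$ for all large $t$. For such $t$, (3.2) gives

$$
D_{t+1}(x)+L+\eta\ \ge\ \big(1-\gamma_t(x)\big)\big(D_t(x)+L+\eta\big).
$$

By (2.3), it follows that $\liminf_tD_t(x)\ge-L-\eta$. As $\eta$ is arbitrary,

$$
\liminf_tQ_t\ \ge\ FB-L\mathbf 1\ \ge\ B-(L-\delta)\mathbf 1.
$$

The minimality of $L$ forces $L=0$, that is, $\liminf_tQ_t\ge B$. With the inequalities reversed, the same argument gives $\limsup_tQ_t\le B$ when $B$ is as in Lemma 3.1(b).

By Lemmas 3.2 and 3.3 and the countability of $E$, we therefore have, w.p.1,

$$
B^{\epsilon}\le\liminf_tQ_t\le\limsup_tQ_t\le B^{-\epsilon}\qquad\text{for all }\epsilon\in E.
$$

Letting $\epsilon\to0$ shows that $Q_t\to B^0$. The same limit in Lemma 3.3 gives $FB^0=B^0$, so $B^0=Q^*$. □

## 4 An Illustrative Example

For comparison we take the example of [YB13, Section 4], in which $S=\{1,2\}$ and $U(1)=U(2)=\{0,1\}$. Control $0$ leads to state $0$ at no cost. Control $1$ leads to the other state of $S$, with expected costs $g(1,1)=a\in(-1,0]$ and $g(2,1)=1$. The only improper policy in $\Pi_{\rm SD}$ cycles between states $1$ and $2$, at an average cost of $(1+a)/2$ per stage.

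For $0<\delta\le1$, minimizing over the three proper policies shows that $B=B^{-\delta}$ is given by

$$
B(1,0)=B(2,0)=-\delta,\qquad B(1,1)=a-2\delta,\qquad B(2,1)=1+a-3\delta.
$$

The vector $FB-B$ equals $\min\{\delta,\,1+a-\delta\}$ at the pair $(1,1)$, and equals $\delta$ at the other three pairs. So the equality in Lemma 3.3 holds exactly when $\delta\le(1+a)/2$, that is, when lowering the costs by $\delta$ leaves the cost of the cycle nonnegative. For such $\delta$, the time $t_0$ in Lemma 3.1(a) is any time after which the stepsizes are at most $1$ and the running averages of the cost noise are at least $-\delta$.

Random transitions cause no further work. Suppose that control $1$ moves to the other state only with probability $q\in(0,1]$ and otherwise stays in place, with the same expected costs. Put $\delta=(1+a)/2$ and, for $u=0,1$,

$$
B(1,u)=-\delta-\frac{1-a}{2q},\qquad B(2,u)=-\delta.
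$$

Then $FB-B$ equals $\delta$ at $(1,1)$ and $(2,1)$, and is at least $\delta$ at $(1,0)$ and $(2,0)$. Lemma 3.1(a) again gives the lower bound. The sampled transition frequencies never have to be tracked, because they enter only through the scalar averages (3.1).
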